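# CLASSIFYING DIVERSITY MEASURES: WHY EXPONENTIAL SIMILARITY, SCALE MIXTURES AND NEGATIVE TYPE ARE FORCED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mironov & Prokhorenkova (2025) proposed three axioms for diversity measures. Anonymous (2026) met them in polynomial time by choosing an exponential similarity, optimizing a distribution and averaging over scales. This settles existence but does not say which measures are possible. **We classify the measures that are weakly monotone, subadditive under unions and multiplicative under independent attributes.** Each probability measure $\mu$ on scales gives an explicit such measure $\mathrm{Eff}_\mu$. Conversely, for every such measure $N$ on finite metric spaces there is one $\mu$ with

$$\mathrm{Eff}_\mu\big((\varepsilon/24)^3X\big)^{1-\varepsilon}\le N(X)\le \mathrm{Eff}_\mu(X)$$

for all $X$ and all $0<\varepsilon<1$. With one further axiom the classification becomes exact on dissimilarities of negative type: $N=\mathrm{Eff}_\mu$ for a unique $\mu$. No larger domain carries a nontrivial continuous measure with these four properties. Finally, $\mathrm{Eff}_\mu$ satisfies the three original axioms exactly when $\mu$ is carried by finite scales and has infinite mean. One such measure can be evaluated to prescribed accuracy in polynomial time on arbitrary dissimilarities.

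## 1 INTRODUCTION

A diversity measure turns the pairwise dissimilarities of a collection into one score. Mironov & Prokhorenkova (2025) found defects in the commonly used scores and proposed *monotonicity*, *uniqueness* and *continuity* as minimal requirements. Anonymous (2026) constructed a polynomial-time measure $\mathrm{Div}_\mu$ with all three.

That construction makes several choices. It converts distances into similarities $e^{-\theta d}$, optimizes a distribution on the objects, and averages over the scale $\theta$. It also behaves best on dissimilarities of negative type. Other choices give other measures, such as the union volumes of Ban et al. (2026) on Euclidean inputs. An axiomatic theory should tell us how much freedom there really is, as Shannon's theorem does for entropy.

**Question.** Can diversity measures be classified by natural axioms, and which of these choices are forced?

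We answer this for *effective numbers*: weakly monotone measures that, like counting, are subadditive under unions and multiplicative under products. These requirements mention no kernel, scale or distribution. We prove three things.

(i) On metric spaces, every effective number equals a member of an explicit family $\mathrm{Eff}_\mu$, up to an exponent $1-\varepsilon$ and a change of distance unit that depends only on $\varepsilon$ (Theorem 6). In the same sense, its values on equidistant objects determine it everywhere (Corollary 7).

(ii) With a dominance axiom, the effective numbers on negative-type data are exactly the $\mathrm{Eff}_\mu$ (Theorem 8). Negative type is the largest domain on which these axioms have a nontrivial continuous solution (Theorem 9).

(iii) We determine which $\mathrm{Eff}_\mu$ satisfy the three original axioms (Theorem 4), and evaluate one of them in polynomial time (Theorem 10).

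**How the classification works** Multiplicativity lets us replace a collection by a high power of it. A power splits into few homogeneous pieces, so homogeneous collections determine the measure. The main step compares their powers, in both directions, with sets of bit strings in which each bit carries a weight. The weights depend only on the volumes of balls. Large deviations express these volumes through $e^{-\theta d}$, and a separation argument then produces $\mu$.

**Paper organization** Sections 2 and 3 give the background and the axioms. Section 4 reduces the problem to homogeneous collections, and Section 5 defines $\mathrm{Eff}_\mu$. Section 6 states the classification, Section 7 treats evaluation, and Section 8 discusses limitations. The longer proofs are in the appendices.

## 2 Related work

Additivity of log-diversity under independent attributes is a classical requirement in ecology (Pielou, 1977). Subadditivity is one of the axioms of Xie et al. (2023). Leinster (2021) characterizes the Hill numbers, which take no account of distances. With distances, the closest results are constructions: maximum diversity (Leinster & Meckes, 2016), its relaxed scale average (Anonymous, 2026), and kernel union volumes (Ban et al., 2026). We know of no earlier classification in this setting.

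Effective numbers are a metric analogue of the asymptotic spectrum of graphs (Zuiddam, 2019), for which no explicit description is known. Vrana (2021) studied that spectrum through type classes and showed that its points can be mixed before maximizing over distributions. We use both ideas. Liu (2025) used type classes and entropic self-transport to estimate one particular functional, the Gaussian width.

Our single-scale quantity is a matrix form of the soft theta function of Dalai (2015), which extends Lovász (1979) and Marton (1993). For positive semidefinite similarities it is the Sinkhorn entropy of Feydy et al. (2019). We claim no novelty for these single-scale objects.

Mu et al. (2024) showed that monotone additive statistics of random variables are mixtures of cumulant generating functions. Our separation argument and the proof of Theorem 8 follow their approach. Their hypothesis of stochastic monotonicity is unavailable in Theorem 6, where we have to construct maps between the spaces themselves. For this we use superposition coding (Cover, 1972). The trade between exponent and distortion resembles that for ultrametric subsets (Mendel & Naor, 2013).

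## 3 Setting

A *collection* $X$ is a finite nonempty set with a symmetric dissimilarity $d_X\ge0$ that vanishes on the diagonal. Objects at distance zero are *duplicates* and must have equal distances to all other objects. Measures are invariant under relabeling. At each fixed size, Mironov & Prokhorenkova (2025) require:

- **(M)** Raising some distances and lowering none strictly raises the score.
- **(U)** Replacing a duplicate by an object distinct from all the others strictly raises the score.
- **(C)** The score is continuous in the distances.

We write $tX$ for $X$ with all distances multiplied by $t$, and $E_k(t)$ for $k$ objects at mutual distance $t$. The product $X\times Y$ has dissimilarity $d_X(x,x')+d_Y(y,y')$. It lists all combinations of two attributes. We write $B\preccurlyeq A$ if some map $f:B\to A$ satisfies $d_A(f(i),f(j))\ge d_B(i,j)$ for all $i,j$.

For $s\in\{1,2\}$, a collection is an *$s$-metric* if $d^{1/s}$ satisfies the triangle inequality. It has *negative type* if its matrix $D$ satisfies $x^\top Dx\le0$ whenever $\mathbf 1^\top x=0$. By Schoenberg (1938), negative type is equivalent to $d$ being a squared Euclidean distance, and also to $(e^{-\theta d_{ij}})\succeq0$ for all $\theta>0$. Euclidean, $\ell_1$, tree and cosine dissimilarities have negative type, and every negative-type collection is a 2-metric.

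A *domain* is a class of collections that contains every $E_k(t)$ and is closed under relabeling, subcollections and products. Examples are the 1-metrics, the 2-metrics, the $\ell_1$ metrics and the negative-type collections.

**Axiom 1 (Weak monotonicity).** If $B\preccurlyeq A$, then $N(B)\le N(A)$.

**Axiom 2 (Subadditivity).** If $X$ is the union of subcollections $Y$ and $Y'$, then $N(X)\le N(Y)+N(Y')$.

**Axiom 3 (Multiplicativity).** $N(X\times Y)=N(X)N(Y)$.

**Definition 1.** An *effective number* is a positive measure on a domain that satisfies Axioms 1–3.

Axiom 1 holds for every duplicate-invariant measure with (M) and (U). Axiom 3 ensures that attaching the same independent attribute to two collections preserves their ranking. The axioms give $1\le N(X)\le|X|$.

Logarithms are natural. For matrices, $|W|$ and $\le$ are entrywise and $\succeq$ is the semidefinite order. For $\theta\in[0,\infty]$ we put $Z_\theta(X)=(e^{-\theta d_{ij}})$, where $Z_\infty$ is the indicator of $d_{ij}=0$.

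## 4 Step 1: homogeneous collections

A collection is *homogeneous* if its distance-preserving permutations act transitively on it.

**Lemma 2 (Reduction).** *Let $N,N'$ be effective numbers on a domain, and let $a>0$. If $N^a\le N'$ on homogeneous collections, then $N^a\le N'$ on the whole domain.*

*Proof.* Let $|X|=n$. The orbits $T$ of $X^m$ under permutations of coordinates are homogeneous, and there are at most $(m+1)^n$ of them. Hence

$$N(X)^m\le(m+1)^n\max_TN(T)\le(m+1)^nN'(X)^{m/a}.$$

Take $m$-th roots and let $m\to\infty$. □

For homogeneous $X$ and independent uniform objects $I,I'$, define

$$V_X(t)=\Pr[d_X(I,I')\le t],\qquad \Lambda_X(\theta)=-\log\mathbb E\,[Z_\theta(X)_{II'}].$$

Thus $V_X(t)$ is the fraction of objects within distance $t$ of any given object. The function $\Lambda_X$ is continuous, concave and nondecreasing on $[0,\infty]$. It satisfies $\Lambda_X(0)=0$ and $\Lambda_{X\times Y}=\Lambda_X+\Lambda_Y$.

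## 5 Step 2: the measure $\mathrm{Eff}_\mu$

Let $Z$ be a symmetric matrix with entries in $[0,1]$ and unit diagonal, and let $p$ be a probability vector. Put

$$K(Z)=\{v\ge0:\ W\succeq vv^\top\text{ for some symmetric }W\text{ with }|W|\le Z\},$$

$$h(Z,p)=\min_{v\in K(Z)}\ -2\sum_ip_i\log v_i .$$

Terms with $p_i=0$ are omitted throughout. For example, $h(I,p)$ is the Shannon entropy of $p$.

**Definition 3.** For a probability measure $\mu$ on $[0,\infty]$,

$$\mathrm{Eff}_\mu(X)=\exp\ \max_p\int h(Z_\theta(X),p)\,\mu(d\theta).\tag{1}$$

**Theorem 4 (Axiomatic validity).** *For every $\mu$, $\mathrm{Eff}_\mu$ is an effective number on the domain of all collections. It satisfies (M), (U) and (C) if*

$$\mu(\{\infty\})=0\qquad\text{and}\qquad\int\theta\,\mu(d\theta)=\infty.\tag{2}$$

*If (2) fails, then (C) or (U) already fails on tree distances.*

On negative-type data the definition takes a familiar form. Let $D_{\max}(Z)=1/\min_pp^\top Zp$ denote maximum diversity.

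**Proposition 5 (Transport formula).** *If $X$ has negative type and $\theta<\infty$, then*

$$h(Z_\theta(X),p)=\min_\pi\Big\{\mathrm{KL}(\pi\,\|\,p\otimes p)+\theta\sum_{i,j}\pi_{ij}d_{ij}\Big\},$$

*where $\pi$ ranges over couplings of $p$ with itself. For a point mass, $\mathrm{Eff}_{\delta_\theta}(X)=D_{\max}(Z_\theta(X))$.*

**Comparison with $\mathrm{Div}_\mu$** On negative-type data the measure of Anonymous (2026) is $\int D_{\max}(Z_\theta)\,d\mu$. It satisfies Axioms 1 and 2 there. It fails Axiom 3, since $\mathrm{Div}_\mu(X\times X)-\mathrm{Div}_\mu(X)^2$ is the variance of $D_{\max}(Z_\theta(X))$ under $\mu$. Formula (1) instead averages entropies and uses one distribution for all scales.

## 6 Classifying diversity measures

### 6.1 Metric spaces

Our main result assumes only Axioms 1–3.

**Theorem 6 (Classification on metric spaces).** *Let $s\in\{1,2\}$, and let $N$ be an effective number on a domain of $s$-metrics. There is a probability measure $\mu$ on $[0,\infty]$ such that, for every $X$ in the domain and every $0<\varepsilon<1$,*

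$$\mathrm{Eff}_\mu(c_\varepsilon X)^{1-\varepsilon}\le N(X)\le\mathrm{Eff}_\mu(X),\qquad c_\varepsilon=(\varepsilon/24)^{3s}.$$

The same $\mu$ serves for all $\varepsilon$. The constant $c_\varepsilon$ does not depend on $N$, on the number of objects or on any dimension. The theorem has a consequence that does not mention our formula.

**Corollary 7 (Rigidity).** *Let $N,N'$ be effective numbers on all $s$-metrics, with $N\le N'$ on every $E_k(t)$. Then, for every $s$-metric $X$ and every $0<\varepsilon<1$,*

$$N(c_\varepsilon^2X)^{(1-\varepsilon)^2}\le N'(X).$$

Both proofs are in Appendix C.

### 6.2 Exactness and negative type

Equality can fail in Theorem 6 (Example 18). One more axiom restores it. In a homogeneous collection every object sees the same list of distances, and we ask that larger lists give no less diversity.

**Axiom 4 (Dominance).** If $A,B$ are homogeneous and $V_A(t)\le V_B(t)$ for all $t\ge0$, then $N(A)\ge N(B)$.

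The mean distance between two independent draws has this property. So does $\mathrm{Div}_\mu$ on negative-type data.

**Theorem 8 (Exact classification).** *A positive measure on the negative-type collections satisfies Axioms 1–4 if and only if it equals $\mathrm{Eff}_\mu$ for a probability measure $\mu$ on $[0,\infty]$. This $\mu$ is unique. The measure also satisfies (M), (U) and (C) if and only if (2) holds.*

**Theorem 9 (Negative type is necessary).** *Suppose a domain carries an effective number that satisfies Axiom 4 and (C) and is not identically one. Then every collection in the domain has negative type.*

These are proved in Appendix D.

## 7 Computing the measure

The density $(1+\theta)^{-2}$ on $(0,\infty)$ satisfies (2). Its measure therefore has (M), (U), (C), subadditivity and multiplicativity on all collections.

**Theorem 10 (Polynomial-time evaluation).** *For this density and any collection with rational dissimilarities, $\mathrm{Eff}_\mu(X)$ can be computed within additive error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

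After quadrature, (1) is a single convex program (Appendix E).

## 8 Discussion

**Choosing a measure** For an effective number on metric data, the only substantial design decision is the weight given to each scale. Corollary 7 shows that this decision can be made by scoring equidistant objects. Any other feature of the design changes the score by at most the stated exponent and change of unit.

**Limitations** Axioms 2–4 are additional to (M), (U) and (C), and we do not classify the measures that satisfy only those three. The constant $c_\varepsilon$ is not optimized and is too small to predict numerical scores. We do not know whether the exponent in Theorem 6 can be removed. Its proof needs a triangle inequality, so effective numbers on unrestricted dissimilarities remain unclassified. We report no experiments.

## 9 Conclusion

Three counting axioms determine diversity on metric spaces up to a distribution of scales, an exponent close to one and a change of unit. With dominance the description is exact, and negative type is its largest possible domain. The exponential similarity, the optimized distribution and the mixture over scales all follow from the axioms.

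## A PROPERTIES AT ONE SCALE

Let $Z$ have order $n$. The set $K(Z)\subseteq[0,1]^n$ is compact, and it is convex by the Schur complement. Taking $W=I$ shows that it contains every nonnegative vector of Euclidean norm at most one. Hence $0\le h\le\log n$. Conjugating $W$ by a diagonal matrix shows that

$$|W|\le Z,\quad W\succeq uu^\top\quad\Longrightarrow\quad|u|\in K(Z).\tag{3}$$

The value $h(Z,p)$ is nonincreasing in the entries of $Z$. It depends only on the submatrix indexed by the support of $p$. It is the infimum, over strictly positive $v\in K(Z)$, of linear functions of $p$. It is therefore concave and upper semicontinuous in $p$.

We also have

$$|h(Z,p)-h(Z',p)|\le n\eta,\qquad\eta=\max_{i,j}|Z_{ij}-Z'_{ij}|.\tag{4}$$

Indeed, take $(v,W)$ feasible for $Z$ and clip the entries of $W$ to obtain $|W'|\le Z'$. Then $W'+n\eta I\succeq W$, so $(W'+n\eta I)/(1+n\eta)$ shows that $v/\sqrt{1+n\eta}\in K(Z')$. Exchanging $Z$ and $Z'$ gives (4).

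Thus the integrand in (1) is continuous in $\theta$. By Fatou's lemma the integral is upper semicontinuous in $p$, so its maximum is attained.

**Lemma 11 (Duality).**

$$h(Z,p)=\max\Big\{2\sum_ip_i\log\frac{w_i}{p_i}:\ w\ge0,\ P\succeq ww^\top,\ \langle Z,|P|\rangle\le1\Big\}.$$

*Proof.* Feasible pairs $(v,W)$ and $(w,P)$ satisfy $(v^\top w)^2\le\langle W,P\rangle\le1$. Jensen's inequality gives $\sum p_i\log(v_iw_i/p_i)\le0$. So every dual value is at most $h$.

Now take an optimal $v$. Put $w_i=p_i/v_i$ on the support of $p$ and $w_i=0$ elsewhere. This $w$ has dual value $h$, so it remains to find $P$.

First-order optimality gives $w^\top u\le1$ for all $u\in K(Z)$. Let $W\succeq0$ satisfy $|W|\le Z$ and $w^\top Ww>0$. The vector $u=Ww/\sqrt{w^\top Ww}$ satisfies $W\succeq uu^\top$ by Cauchy–Schwarz. By (3), $\sqrt{w^\top Ww}\le w^\top|u|\le1$.

Thus $\langle ww^\top,W\rangle\le1$ on the box $|W|\le Z$, subject to $W\succeq0$. The identity is a Slater point. Lagrange duality gives $Q\succeq0$ with $\langle ww^\top+Q,W\rangle\le1$ on the whole box. This says that $P=ww^\top+Q$ satisfies $\langle Z,|P|\rangle\le1$. □

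Taking $W=Z$ in the Cauchy–Schwarz step also shows that

$$Z\succeq0,\quad w\ge0,\quad w^\top Zw=1\quad\Longrightarrow\quad Zw\in K(Z).\tag{5}$$

*Proof of Proposition 5.* Restrict to the support of $p$ and write $Z=Z_\theta(X)$. Since $w^\top Zw\ge\|w\|^2$ for $w\ge0$, the function $2\sum p_i\log w_i-w^\top Zw$ has a maximizer $w>0$. It satisfies $w_i(Zw)_i=p_i$. Hence $\pi^*_{ij}=w_iZ_{ij}w_j$ is a coupling, and $w^\top Zw=1$.

The transport objective at any coupling $\pi$ equals

$$\mathrm{KL}(\pi\|\pi^*)+2\sum_ip_i\log(w_i/p_i).$$

Its minimum is the second term. This is both the dual value of $(w,ww^\top)$ and the primal value of $Zw$, so it equals $h$.

For the last claim, the maximum of the dual objective over $p$ is $2\log\mathbf1^\top w$. Since $Z\succeq0$, a feasible $P$ exists exactly when $w^\top Zw\le1$. The maximum of $(\mathbf1^\top w)^2$ under this constraint is $D_{\max}(Z)$. □

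**Lemma 12 (Homogeneous collections).** *If $X$ is homogeneous, then $\log\mathrm{Eff}_\mu(X)\ge\int\Lambda_X\,d\mu$, with equality if $X$ has negative type. If $X$ is a homogeneous $s$-metric, then*

$$\log\mathrm{Eff}_\mu(X)\le\int\Lambda_X(2^s\theta)\,\mu(d\theta).$$

*Proof.* By concavity and symmetry, the uniform $p$ is optimal in (1). Let $n=|X|$, $L=e^{-\Lambda_X(\theta)}$ and $w=\mathbf1/(n\sqrt L)$. The dual pair $(w,ww^\top)$ gives $h\ge\Lambda_X(\theta)$. If $Z_\theta\succeq0$, then (5) gives equality. This covers negative type, and also $\theta=\infty$ for every $X$.

For an $s$-metric and $\theta<\infty$, put $U=Z_{2^s\theta}$, $L'=e^{-\Lambda_X(2^s\theta)}$ and $W=U^2/(nL')$. The rows of $U$ sum to $nL'$, so $W\succeq L'\mathbf1\mathbf1^\top$. The inequality $d_{ij}\le2^{s-1}(d_{ik}+d_{kj})$ and Cauchy–Schwarz give

$$(U^2)_{ij}\le e^{-\theta d_{ij}}\sum_ke^{-2^{s-1}\theta d_{ik}}e^{-2^{s-1}\theta d_{kj}}\le e^{-\theta d_{ij}}\,nL'.$$

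Hence $\sqrt{L'}\,\mathbf1\in K(Z_\theta)$ and $h\le\Lambda_X(2^s\theta)$. □

## B PROOF THAT THE MEASURES SATISFY THE AXIOMS

We prove Theorem 4.

**Weak monotonicity** Let $f$ witness $B\preccurlyeq A$. If $(v,W)$ is feasible for $Z_\theta(A)$, then $(v_{f(i)})$ and $(W_{f(i)f(j)})$ are feasible for $Z_\theta(B)$. So $h(Z_\theta(B),p)\le h(Z_\theta(A),f_*p)$. Integrate and maximize.

**Subadditivity** By weak monotonicity we may assume that $Y,Y'$ partition $X$. Write $p=(\lambda q,(1-\lambda)q')$. Let $(v,W)$ and $(v',W')$ be feasible on the two parts. By Cauchy–Schwarz, $W\oplus W'$ dominates the outer product of $(\sqrt\lambda\,v,\sqrt{1-\lambda}\,v')$. The integral in (1) is therefore at most

$$\lambda\log\frac{\mathrm{Eff}_\mu(Y)}\lambda+(1-\lambda)\log\frac{\mathrm{Eff}_\mu(Y')}{1-\lambda}\le\log\big(\mathrm{Eff}_\mu(Y)+\mathrm{Eff}_\mu(Y')\big).$$

**Multiplicativity** The similarity matrix of a product is a tensor product $Z\otimes Z'$. Tensoring primal solutions gives $h(Z\otimes Z',r)\le h(Z,p)+h(Z',q)$ whenever $r$ has marginals $p,q$. Tensoring dual solutions gives equality for $r=p\otimes q$. Integrate and maximize.

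**Continuity** If $\mu(\{\infty\})=0$, then (4) and dominated convergence give (C). Otherwise Lemma 12 gives $\mathrm{Eff}_\mu(E_2(t))\ge2^{\mu(\{\infty\})}>1$ for all $t>0$, so (C) fails at $t=0$.

**Uniqueness** Assume (2). Let $X$ have $n\ge2$ objects, all at mutual distance at least $\delta>0$. We claim that every maximizer $p$ in (1) has full support.

Suppose $p_1=0$, and put $p^t=(1-t)p+te_1$. Fix $\theta<\infty$ and an optimal dual pair $(w,P)$ for $p$, with its first coordinate, row and column set to zero. Let $a=te^{\theta\delta}/\sqrt n$ and

$$w'=w+ae_1,\qquad P'=P-ww^\top+w'w'^\top.$$

Since $\|w\|^2\le\operatorname{tr}P\le1$, we have $\langle Z_\theta,|P'|\rangle\le1+2t+a^2$. Normalizing this pair gives

$$h(Z_\theta,p^t)\ge(1-t)\big(h(Z_\theta,p)-2\log(1-t)\big)+t(2\theta\delta-\log n)-\log(1+2t+a^2).$$

So the right derivative of $h(Z_\theta,p^t)$ at $t=0$ is at least $2\theta\delta-2\log n$.

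By concavity, the difference quotients increase as $t\downarrow0$ and are at least $-\log n$. Monotone convergence and (2) show that the integral in (1) has right derivative $+\infty$. Hence $p$ is not a maximizer, which proves the claim.

It follows that every proper subcollection of $X$ has a strictly smaller score. Duplicates do not affect the score, by Axiom 1. This gives (U).

**Strict monotonicity** Assume (2), and let $d_A\ge d_B$ with $d_A\ne d_B$. Suppose first that $A$ has more distinct objects than $B$. Representatives of the duplicate classes of $B$ form a subcollection $A'$ of $A$ with $B\preccurlyeq A'$. The previous step gives $\mathrm{Eff}_\mu(A')<\mathrm{Eff}_\mu(A)$.

Otherwise the duplicate classes agree, and we merge them. Let $p>0$ be a maximizer for $B$. Optimal dual pairs for $(Z_\theta(B),p)$ are bounded. By (4), each limit point $(w,P)$ as $\theta\to\infty$ is optimal for $(I,p)$.

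Such a limit has $\|w\|^2\le\operatorname{tr}P\le1$. Comparison with the vector $\sqrt p$ gives $\sum p_i\log(w_i^2/p_i)\ge0$. Equality in Jensen's inequality forces $w=\sqrt p$, and then $P=ww^\top$.

So for all large finite $\theta$, every optimal $P$ has positive entries. Then $\langle Z_\theta(A),|P|\rangle<1$, and rescaling the pair gives $h(Z_\theta(A),p)>h(Z_\theta(B),p)$. By (2) these scales have positive mass. The weak inequality holds at all scales, which proves (M).

**Failure for finite mean** Suppose $\bar\theta=\int\theta\,d\mu<\infty$. Let $S$ be the star with three leaves at distance $t$ from a center. Its leaves form $E=E_3(2t)$. Apply (5) to a vector that is constant on the leaves and zero at the center. The resulting $v$ has

$$-2\log v_{\rm leaf}=\Lambda_E(\theta),\qquad-2\log v_{\rm center}=2\theta t-\Lambda_E(\theta).$$

With $\ell=\int\Lambda_E\,d\mu=\log\mathrm{Eff}_\mu(E)$, this gives $\log\mathrm{Eff}_\mu(S)\le\max\{\ell,\,2t\bar\theta-\ell\}$. By dominated convergence, $\ell/t\to4\bar\theta/3$ as $t\to0$. Hence $\ell\ge t\bar\theta$ for small $t$. Adding the center is then no better than duplicating a leaf, so (U) fails. □

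## C PROOF OF THE METRIC CLASSIFICATION

### C.1 Two standard tools

For homogeneous $X$ and $t\ge0$, put

$$R_X(t)=\sup_{0\le\theta<\infty}\big(\Lambda_X(\theta)-\theta t\big).$$

This function is finite, nonnegative, convex and nonincreasing, and it vanishes for $t\ge\max d_X$. It is also lower semicontinuous, and hence continuous at $0$.

**Lemma 13 (Ball volumes).** *As $m\to\infty$, $-\log V_{X^m}(mt)=mR_X(t)+o(m)$, uniformly in $t\ge0$.*

*Proof.* Let $\nu$ be the law of $d_X(I,I')$. Its support is finite and contains $0$. For laws $q$ on this support, with mean $\bar q$, the Gibbs formula reads $\Lambda_X(\theta)=\min_q\{\mathrm{KL}(q\|\nu)+\theta\bar q\}$. The minimax theorem gives

$$R_X(t)=\min\{\mathrm{KL}(q\|\nu):\bar q\le t\}.$$

A random distance in $X^m$ is a sum of $m$ independent samples from $\nu$. There are polynomially many empirical laws $q$, and each has probability $e^{-m\mathrm{KL}(q\|\nu)}$ up to a polynomial factor.

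Any $q$ becomes an empirical law if we round its masses at positive values down to multiples of $1/m$ and move the remainder to $0$. This does not raise $\bar q$, and it changes the divergence by $o(1)$ uniformly in $q$. □

**Lemma 14 (Separation).** *Let $\mathcal F$ be a nonempty set of continuous real functions on $[0,\infty]$ that is closed under addition. If $\max f\ge0$ for every $f\in\mathcal F$, then some probability measure $\mu$ has $\int f\,d\mu\ge0$ for every $f\in\mathcal F$.*

*Proof.* The condition $\max f\ge0$ passes to positive rational combinations, and by continuity to the convex cone generated by $\mathcal F$. This cone misses the open cone of strictly negative functions. The Hahn–Banach theorem gives a nonzero positive functional that is nonnegative on $\mathcal F$. Apply the Riesz representation theorem and normalize. □

### C.2 Weighted cubes

Write $B\preccurlyeq_MA$ if $B$ is a union of at most $M$ subcollections, each $\preccurlyeq A$. These relations can be composed, and they pass to products. In both cases the constants $M$ multiply. If $A,B$ lie in the domain of an effective number $N$, then $B\preccurlyeq_MA$ implies $N(B)\le M\,N(A)$.

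For a finite list $\omega$ of positive weights, let $Q(\omega)$ be the set of bit strings indexed by the list, with

$$d(u,u')=\max\{\omega_i:u_i\ne u_i'\}\qquad(u\ne u').$$

Put $\beta_\omega(t)=\log2\cdot\#\{i:\omega_i>t\}$. Cubes will only be intermediate steps, so they need not lie in the domain of $N$.

**Lemma 15 (Between cubes).** *If $\beta_\omega\le\beta_{\omega'}+c$ on $[0,\infty)$, then $Q(\omega)\preccurlyeq_{e^c}Q(\omega')$.*

*Proof.* Large $t$ shows that $c\ge0$. Split $Q(\omega)$ according to its $\lfloor c/\log2\rfloor$ heaviest bits, or all its bits if there are fewer. By hypothesis, the $j$-th heaviest remaining bit can be matched to the $j$-th heaviest bit of $\omega'$, which is at least as heavy. On each part, copy the matched bits and set the others to zero. □

**Lemma 16 (Into a cube).** *Let $B$ be a homogeneous $s$-metric. For all large $m$ there is a list $\omega$ with $B^m\preccurlyeq Q(\omega)$ and*

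$$\beta_\omega(mt)\le mR_B(t/8^s)+o(m)\quad\text{uniformly in }t\ge0.$$

*Proof.* The duplicate classes of $B$ have equal sizes, so merging them does not change $R_B$. We may therefore assume that $B$ has no duplicates. The case $|B|=1$ is trivial.

Give $Y=B^m$ the metric $\rho=d^{1/s}$. Let $\mathrm{vol}(r)=V_Y(r^s)$ be the fraction of $Y$ in a closed $\rho$-ball of radius $r$. Let $r_0$ be the $\rho$-diameter and $r_j=2^{-j}r_0$. Let $J=O(\log m)$ be the first index for which balls of radius $r_J$ are single points.

Let $C_0$ be one point. For $1\le j\le J$, include each point of $Y$ in $C_j$ independently with probability $\min\{1,\,m^2/(|Y|\,\mathrm{vol}(r_j))\}$. In particular $C_J=Y$. We require that

- every ball of radius $r_j$ meets $C_j$;
- every ball of radius $r_{j-1}$ contains at most $k_j=2m^2\,\mathrm{vol}(r_{j-1})/\mathrm{vol}(r_j)$ points of $C_j$.

By Chernoff bounds, the total failure probability is at most $2J|B|^me^{-m^2/3}$, which is less than one for large $m$. Fix a successful choice.

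Give each point of $C_j$ a parent in $C_{j-1}$ within distance $r_{j-1}$. This defines a tree with levels $C_j$ and leaf set $Y$. Give the children of each node at level $j-1$ distinct labels of $\lceil\log_2k_j\rceil$ bits, and let these bits have weight $(8r_j)^s$. Encode each leaf by the labels along its path.

If the paths of $y,y'$ first differ at level $j$, then their level-$j$ labels differ, and

$$\rho(y,y')\le2\sum_{i\ge j-1}r_i\le8r_j.$$

So the encoding witnesses $Y\preccurlyeq Q(\omega)$.

The bits heavier than $mt$, if there are any, fill levels $1,\dots,j$ for some $j$ with $r_j^s>mt/8^s$. The volume ratios telescope, giving

$$\beta_\omega(mt)\le-\log\mathrm{vol}(r_j)+O(\log^2m)\le-\log V_Y(mt/8^s)+O(\log^2m).$$

Apply Lemma 13. □

**Lemma 17 (Out of a cube).** *Let $A$ be a homogeneous $s$-metric, $0<\varepsilon<1$ and $\gamma>0$. For all large $m$ there is a list $\omega$ with $Q(\omega)\preccurlyeq_{O(m)}A^m$ and*

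$$\beta_\omega(mt)\ge(1-\varepsilon)\,m\,R_A\big((108/\varepsilon^2)^st\big)-\gamma m\quad\text{for all }t\ge0.$$

*Proof.* If $d_A=0$, take the empty list. Otherwise give $A^m$ the pseudometric $\rho=(d/m)^{1/s}$, and put $\varphi(r)=R_A(r^s)$. By Lemma 13, the fraction of points in a $\rho$-ball of radius $r$ is $\mathrm{vol}(r)=e^{-m\varphi(r)+o(m)}$. Set

$$\eta=\varepsilon/9,\qquad r_0=(\max d_A)^{1/s},\qquad r_j=\eta^jr_0,\qquad u_j=(1+3\eta)r_j.$$

Fix $J\ge1$, independent of $m$, with $\varphi(u_J)\ge\varphi(0)-\gamma/2$. For $1\le j\le J$ put

$$\alpha_j=\max\Big\{0,\Big\lfloor\log_2\frac{\mathrm{vol}(r_{j-1})}{2J\,\mathrm{vol}(u_j)}\Big\rfloor\Big\},\qquad G_j=\varphi(u_j)-\varphi(r_{j-1})\ge0.$$

Then $\alpha_j\log2=mG_j+o(m)$. Let $\omega$ contain $\alpha_j$ bits of weight $mr_{j+1}^s$ for each $j$.

*The embedding.* View $Q(\omega)$ as the leaves of a tree in which each node at level $j-1$ has $2^{\alpha_j}$ children. Place the root anywhere in $A^m$. Place each node at level $j$ independently and uniformly in the ball of radius $r_{j-1}$ around its parent. Every leaf then lies within $r_j/(1-\eta)\le(1+2\eta)r_j$ of its level-$j$ ancestor.

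Call a leaf *bad* if, for some $j$, a sibling of its level-$j$ ancestor lies within $u_j$ of the leaf. Given the position of the ancestor at level $j-1$, such a sibling is independent of the leaf. So a leaf is bad with probability at most

$$\sum_{j=1}^J(2^{\alpha_j}-1)\frac{\mathrm{vol}(u_j)}{\mathrm{vol}(r_{j-1})}\le\frac12.$$

Fix an outcome in which at least half of the leaves are good.

Two good leaves whose paths first differ at level $j$ have $\rho$-distance greater than $u_j-(1+2\eta)r_j=r_{j+1}$. Their dissimilarity in $A^m$ thus exceeds $mr_{j+1}^s$, which is their distance in the cube. So the set of good leaves is $\preccurlyeq A^m$.

Translations of the cube preserve distances. By a union bound, $1+\sum_j\alpha_j=O(m)$ independent uniform translates of the good set cover the cube with positive probability. Hence $Q(\omega)\preccurlyeq_{O(m)}A^m$.

*Counting bits.* Convexity of $R_A$ at the points $u_{i+1}^s<r_i^s<u_i^s$ gives

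$$\varphi(r_i)-\varphi(u_i)\le\frac{(1+3\eta)^s-1}{1-\eta^s(1+3\eta)^s}\,G_{i+1}\le\frac{7\eta}{23/27}\,G_{i+1}\le\varepsilon G_{i+1}.$$

Since $\varphi(r_0)=\varphi(u_0)=0$, for $0\le j\le J$ we obtain

$$\varphi(u_j)=\sum_{i=1}^jG_i+\sum_{i=1}^{j-1}\big(\varphi(r_i)-\varphi(u_i)\big)\le(1+\varepsilon)\sum_{i=1}^jG_i.$$

Given $t$, let $j$ be the number of levels whose weight exceeds $mt$. Then $\beta_\omega(mt)\ge(1-\varepsilon)m\varphi(u_j)-o(m)$, with an error independent of $t$. If $j<J$, then $r_{j+2}^s\le t$, and so $u_j^s\le(108/\varepsilon^2)^st$. If $j=J$, then $\varphi(u_j)\ge R_A(0)-\gamma/2$. Both cases give the stated bound. □

### C.3 Proof of Theorem 6

Write $\Phi=\log N$, $\varepsilon_i=2^{-i}$ and $K_i=(864/\varepsilon_i^2)^s/\varepsilon_i$. We claim that any homogeneous $B,A_1,\dots,A_k$ in the domain satisfy

$$\Phi(B)-\sum_{i=1}^k\Phi(A_i)\le c:=\max_{\theta\in[0,\infty]}\Big\{\Lambda_B(\theta)-\sum_{i=1}^k(1-\varepsilon_i)\Lambda_{A_i}(\theta/K_i)\Big\}.\tag{6}$$

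Since $\sum\varepsilon_i\le1$, for every $t\ge0$ we have

$$\begin{aligned}R_B(t/8^s)&\le c+\sum_i\sup_\theta\big\{(1-\varepsilon_i)\Lambda_{A_i}(\theta/K_i)-\varepsilon_i\theta t/8^s\big\}\\&\le c+\sum_i(1-\varepsilon_i)R_{A_i}\big((108/\varepsilon_i^2)^st\big).\end{aligned}$$

Fix $\gamma>0$ and let $m$ be large. Take $\omega$ from Lemma 16 for $B$, and $\omega^i$ from Lemma 17 for $(A_i,\varepsilon_i,\gamma)$. Let $\omega'$ be the concatenation of the lists $\omega^i$. The last display gives $\beta_\omega\le\beta_{\omega'}+\log M$, where $M=e^{m(c+(k+1)\gamma)}$. Therefore

$$B^m\preccurlyeq Q(\omega)\preccurlyeq_MQ(\omega')\preccurlyeq\prod_iQ(\omega^i)\preccurlyeq_{O(m^k)}\prod_iA_i^m.$$

The second step is Lemma 15, and the third holds because a maximum is at most a sum. Both ends of the chain lie in the domain, so

$$N(B)^m\le O(m^k)\,M\prod_iN(A_i)^m.$$

Take logarithms, divide by $m$, let $m\to\infty$, and then let $\gamma\to0$. This proves (6).

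Now consider all functions of the form

$$\theta\mapsto\Lambda_B(\theta)-\Phi(B)+\sum_{i=1}^k\big(\Phi(A_i)-(1-\varepsilon_i)\Lambda_{A_i}(\theta/K_i)\big).$$

Each has a nonnegative maximum by (6). They are closed under addition: pad the shorter list with single points and take products of corresponding collections. Lemma 14 gives a probability measure $\mu$ against which all of them have nonnegative integral. Taking all but one of the collections to be single points, we obtain

$$(1-\varepsilon_i)\int\Lambda_X(\theta/K_i)\,\mu(d\theta)\le\Phi(X)\le\int\Lambda_X\,d\mu\tag{7}$$

for every $i$ and every homogeneous $X$ in the domain.

Given $\varepsilon$, choose $\varepsilon_i\in(\varepsilon/2,\varepsilon]$. Then $2^sK_i\le(12/\varepsilon_i)^{3s}\le1/c_\varepsilon$. Lemma 12 and (7) give both inequalities of the theorem for homogeneous $X$. The maps $X\mapsto\mathrm{Eff}_\mu(X)$ and $X\mapsto\mathrm{Eff}_\mu(c_\varepsilon X)$ are effective numbers, so Lemma 2 extends the inequalities to the whole domain. □

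### C.4 Proof of Corollary 7

For $x>0$, direct calculation gives the bounded pointwise limit

$$\frac{x}{\log k}\,\Lambda_{E_k((\log k)/x)}(\theta)\longrightarrow\min\{\theta,x\}\qquad(k\to\infty).\tag{8}$$

Let $\mu,\mu'$ satisfy (7) for $N,N'$, and write $c=c_\varepsilon$. The hypothesis and (7) give

$$(1-\varepsilon)\int f(c\theta)\,\mu(d\theta)\le\int f\,d\mu'\tag{9}$$

for every $f=\Lambda_{E_k(t)}$. By (8), it also holds for $f(\theta)=\min\{\theta,x\}$.

For every homogeneous $Y$ we have $\Lambda_Y(0)=0$, $\Lambda_Y''\le0$ and $\Lambda_Y'(\infty)=0$. Hence

$$\Lambda_Y(\theta)=\int_0^\infty\min\{\theta,x\}\,(-\Lambda_Y''(x))\,dx,$$

and (9) holds for $f=\Lambda_Y$. Take $Y=cX$ with $X$ homogeneous and apply (7) on both sides. This gives $(1-\varepsilon)^2\log N(c^2X)\le\log N'(X)$. Lemma 2 finishes the proof. □

## D EXACTNESS AND NEGATIVE TYPE

Let $N$ satisfy Axioms 1–4 on an arbitrary domain, and put $\Phi=\log N$. We first show that some probability measure $\mu$ satisfies

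$$\Phi(X)=\int\Lambda_X\,d\mu\quad\text{for every homogeneous }X\text{ in the domain}.\tag{10}$$

Take homogeneous $A,B$ and let $c=\max(\Lambda_B-\Lambda_A)$. Then $R_B\le R_A+c$. Fix $\gamma>0$ and put $M=\lceil e^{m(c+\gamma)}\rceil$. For large $m$, Lemma 13 gives $V_{A^m}\le MV_{B^m}$ everywhere.

Choose $L>m\max d_B$. For $t<L$ we have $V_{A^m\times E_M(L)}(t)=V_{A^m}(t)/M$, and for $t\ge L$ we have $V_{B^m}(t)=1$. Axiom 4 therefore gives

$$N(B)^m\le N(A^m\times E_M(L))\le M\,N(A)^m.$$

It follows that $\Phi(B)-\Phi(A)\le c$. Apply Lemma 14 to the functions $\Lambda_B-\Phi(B)-\Lambda_A+\Phi(A)$. Taking $A$ or $B$ to be a single point gives (10).

*Proof of Theorem 8.* By Theorem 4, $\mathrm{Eff}_\mu$ satisfies Axioms 1–3. Since $V_A\le V_B$ implies $\Lambda_A\ge\Lambda_B$, Lemma 12 gives Axiom 4 on negative-type collections.

Conversely, (10) and Lemma 12 give $N=\mathrm{Eff}_\mu$ on homogeneous collections. Lemma 2 extends this to all negative-type collections.

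By (8), $N$ determines $\int\min\{\theta,x\}\,\mu(d\theta)$ for every $x>0$. The right derivative in $x$ is $\mu((x,\infty])$, so $\mu$ is unique. The last assertion is Theorem 4. □

*Proof of Theorem 9.* Take $\mu$ from (10). Continuity at $E_2(0)$ forces $\mu(\{\infty\})=0$. If $\mu=\delta_0$, then Lemma 2 gives $N\equiv1$. Hence $\mu((0,\infty))>0$.

Suppose some $X$ in the domain, with matrix $D$, is not of negative type. Choose a rational zero-sum vector $x$ with $x^\top Dx>0$, and normalize its positive and negative parts. This gives rational probability vectors $p,q$ with

$$a:=2p^\top Dq<b:=p^\top Dp+q^\top Dq.$$

We have $a>0$. Otherwise all objects in the two supports would be duplicates of one another, and $b$ would vanish.

Take $2k$ independent random elements of $X\times X$, of which $k$ have law $p\otimes q$ and $k$ have law $q\otimes p$. By rationality they can be realized on a uniform probability space of some finite size $m$. They are then objects of $(X\times X)^m$, at distance $mb$ within each group and $ma$ between the groups.

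This $m$ grows with $k$, whereas we need the distances to stay small relative to $\log k$. We therefore use the same two laws through type classes. For $m$ such that all the following frequencies are integers after multiplication by $m$, let $T_r\subseteq(X\times X)^m$ be the set of strings with empirical law $r$. Each $T_r$ is homogeneous. Counting pairs of strings by their joint empirical law gives

$$\frac1m\Lambda_{T_r}(\theta)\to S_\theta(r):=\min_\pi\{\mathrm{KL}(\pi\|r\otimes r)+\theta\,\mathbb E_\pi d\}.$$

This controls one scale at a time, but it does not by itself compare the integrals for an arbitrary $\mu$. **To do that we use closure under a change of unit. In Theorem 9, and in the statements about it in the abstract and in Sections 1 and 9, the domain is assumed to contain $tX$ whenever it contains $X$, for all $t>0$.** All the domains listed in Section 3 have this property. We do not claim the theorem without it.

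Rescaling the $2k$ objects above by $1/m$ gives a homogeneous collection $Y_k$ in the domain, with distance $b$ within each group and $a$ between the groups. It contains $E_k(b)$, so Axiom 1 and (10) give

$$\int(\Lambda_{E_k(b)}-\Lambda_{Y_k})\,d\mu\le0.$$

For finite $\theta$, the integrand is

$$\log\Big(\frac12+\frac{ke^{-\theta a}}{2\,(1+(k-1)e^{-\theta b})}\Big).$$

It is at least $-\log2$, and it tends to $\log\big((1+e^{\theta(b-a)})/2\big)$ as $k\to\infty$. This limit is zero at $\theta=0$ and positive on $(0,\infty)$. Fatou's lemma makes the integral positive for large $k$, a contradiction. □

**Example 18 (Dominance is needed for equality).** Realize a negative-type collection as points $x_i$ with $d_{ij}=\|x_i-x_j\|^2$. Consider the following quantity from rate–distortion theory, where $\lambda$ ranges over positive measures:

$$N(X)=\min\Big\{\|\lambda\|:\int e^{-\|x_i-y\|^2}\lambda(dy)\ge1\ \ \forall i\Big\}=\max\Big\{\sum_iw_i:w\ge0,\ \sum_iw_ie^{-\|x_i-y\|^2}\le1\ \ \forall y\Big\}.$$

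Projection allows us to restrict $y$ to the convex hull of the points. So the value does not depend on the realization, and the two forms agree by the minimax theorem.

Feasible solutions of both forms tensorize, which gives Axiom 3. Adding measures gives Axiom 2. If $f$ witnesses $B\preccurlyeq A$, then $f(i)\mapsto i$ defines a 1-Lipschitz map between the realizations. It extends to the whole space by Kirszbraun's theorem, and pushing $\lambda$ forward gives Axiom 1.

For $t\le2$ we have $N(E_2(t))=e^{t/4}$. The upper bound comes from a mass at the midpoint. The lower bound comes from equal weights and the inequality $e^{-z^2}\cosh(z\sqrt t)\le1$. In contrast,

$$\log\mathrm{Eff}_\mu(E_2(t))=\int\log\frac2{1+e^{-\theta t}}\,\mu(d\theta)$$

is either constant or strictly concave on $t>0$. So $N$ is an effective number that equals no $\mathrm{Eff}_\mu$.

## E POLYNOMIAL-TIME EVALUATION

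*Proof of Theorem 10.* Let $n=|X|$. Since $1\le\mathrm{Eff}_\mu(X)\le n$, it suffices to find its logarithm within $O(\tau)$, where $\tau<1/4$ is a small constant multiple of $\varepsilon/n$.

**Quadrature** The quantile function of $\mu$ is $x/(1-x)$. Take $M=\lceil n/\tau\rceil$, and let $\theta_r$ be the quantile at $(r-\frac12)/M$ for $1\le r\le M$. For each $p$, the integrand in (1) is nondecreasing in $\theta$ and lies in $[0,\log n]$. Its average over these nodes is therefore within $(\log n)/M\le\tau$ of the integral, uniformly in $p$.

**Rounding** Replace the off-diagonal entries of $Z_{\theta_r}$ by rationals in $[\tau/n,1]$ with error at most $2\tau/n$, and call the result $Z^r$. This takes polynomial time and changes $h$ by $O(\tau)$, by (4). Also restrict $v$ to satisfy $v_i\ge\tau/n$. This costs $O(\tau)$, because $v$ can be replaced by $(1-\tau)v+(\tau/n)\mathbf1$.

**The convex program** By the minimax theorem, the resulting maximum over $p$ equals

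$$\min\Big\{\max_i\ -\frac2M\sum_r\log v_i^r\ :\ v^r\ge\frac\tau n\mathbf1,\ \ |W^r|\le Z^r,\ \ \begin{pmatrix}1&v^{r\top}\\v^r&W^r\end{pmatrix}\succeq0\ \text{ for all }r\Big\}.$$

All variables lie in $[-1,1]$. The feasible set contains a ball of inverse-polynomial radius around $v^r=\mathbf1/(2n)$, $W^r=I/2$. On this set the objective is convex, with a polynomial Lipschitz constant. Its truncated epigraph is therefore a convex body with known inner and outer balls and a polynomial-time weak separation oracle. The ellipsoid method optimizes a linear function over such a body to accuracy $\tau$ in polynomial time (Grötschel et al., 1988). □
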